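# A SHORT PROOF OF LOW RANK RECOVERY BY NORMALIZED ITERATIVE HARD THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanner and Wei proved that normalized iterative hard thresholding recovers every rank $r$ matrix when the sensing operator has restricted isometry constant $R_{3r}<1/5$. We give a shorter proof, which applies the lower isometry bound to the sum of two consecutive errors and the upper bound to their difference. It needs no auxiliary subspace, operator norm, spectral theorem, or Cauchy–Schwarz inequality. The measured matrix cancels from the difference, and as a result the same argument gives recovery under the weaker hypothesis $R_{2r}<1/5$.

**Key words.** Low rank matrix recovery, iterative hard thresholding, restricted isometry constants, parallelogram law

**AMS subject classifications.** 15A29, 15A83, 65F10, 90C26

## 1. Introduction.

A matrix of small rank has far fewer degrees of freedom than entries, so one may hope to reconstruct it from a small number of linear measurements. Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be a linear map with adjoint $\mathcal A^*$. The task is to find a matrix $X_0$ of rank at most $r$ from $b=\mathcal A(X_0)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on vectors, and for their Frobenius counterparts on matrices.

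Hard thresholding methods impose the rank constraint through the map $H_r$, which keeps the $r$ leading terms of a singular value decomposition (SVD), with ties broken arbitrarily. The Eckart–Young theorem [7] states that, for every $W\in\mathbb R^{m\times n}$,

$$\|W-Y\|\ \ge\ \|W-H_r(W)\|\qquad\text{whenever }\operatorname{rank}(Y)\le r. \tag{1.1}$$

This is the only result from the literature on which our proofs depend. The hypotheses on $\mathcal A$ are expressed through the following constants.

**Definition 1.1** (Restricted isometry constants (RICs), [12]). *For an integer $k\ge1$, $R_k$ is the least nonnegative number for which*

$$(1-R_k)\|Z\|^2\le\|\mathcal A(Z)\|^2\le(1+R_k)\|Z\|^2\qquad\text{whenever }\operatorname{rank}(Z)\le k. \tag{1.2}$$

In particular $R_r\le R_{2r}\le R_{3r}$.

Iterative hard thresholding (IHT), analysed for sparse vectors by Blumensath and Davies [2], alternates a gradient step with thresholding:

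$$X^{j+1}=H_r\big(X^j+\mu_j\mathcal A^*(b-\mathcal A(X^j))\big). \tag{1.3}$$

Jain, Meka and Dhillon [10] proved recovery for $R_{2r}<1/3$ with the stepsize $\mu_j=1/(1+R_{2r})$, which requires knowledge of the RIC. Tanner and Wei [13], adapting a rule from [3], instead compute the stepsize from the current iterate. Their method is normalized IHT (NIHT), Algorithm 1.

---

**Algorithm 1** NIHT [13]

**Input:** $\mathcal A$, $b$, $r$. Start from $X^0=H_r(\mathcal A^*(b))$.

**For** $j=0,1,2,\dots$

1. Let $P_U^j$ be the orthogonal projection onto the span of $r$ leading left singular vectors of $X^j$.
2. Form $D^j=P_U^j\,\mathcal A^*(b-\mathcal A(X^j))$.
3. Take $\mu_j=\|D^j\|^2/\|\mathcal A(D^j)\|^2$, or $\mu_j=1$ if $D^j=0$.
4. Obtain $X^{j+1}$ from (1.3).

---

The convention for $D^j=0$ only fills a case in which the quotient in [13] is undefined. The main theorem of [13] is the following; we prove it in Section 2.1.

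**THEOREM 1.2** (Tanner and Wei [13]). *Suppose that $R_{3r}<1/5$. For every $X_0$ of rank at most $r$, the NIHT iterates computed from $b=\mathcal A(X_0)$ converge linearly to $X_0$.*

A few more lines, given in Section 2.2, lower the order of the hypothesis without changing the constant. To our knowledge this strengthening is new.

**THEOREM 1.3.** *The conclusion of Theorem 1.2 holds whenever $R_{2r}<1/5$.*

Like the proof in [13] and Foucart's analysis of sparse IHT [8], our proof starts by comparing the thresholded matrix with $X_0$. Its other ingredients are also familiar. Combining RICs with the polarization identity is a device of Candès [5], used for matrices in [6], and the upper RIC bound is applied to $X^j-X^{j+1}$ in [1, 9, 10]. Our observation is that, if the two errors are polarized without being normalized, the negative term is absorbed by a term that (1.1) already supplies.

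Section 2 contains the proofs, Section 3 sets them against the earlier arguments, and Section 4 concludes.

## 2. Convergence of Normalized Iterative Hard Thresholding.

The stepsize in Algorithm 1 is an exact linesearch along $D^j$, but we need only that $D^j$ has rank at most $r$. If $R_r<1$, then (1.2) shows that $\mu_j$ is well defined and, as noted in [13], that

$$\frac1{1+R_r}\le\mu_j\le\frac1{1-R_r}. \tag{2.1}$$

The proofs apply to any stepsizes satisfying (2.1) and any starting matrix of rank at most $r$. They therefore also cover the other two variants in [13], where the gradient is projected from the right or from both sides to form $D^j$.

### 2.1. Proof of Theorem 1.2.

We show that each iteration contracts the error. Fix $j$ and write

$$\mu=\mu_j,\qquad E=X^j-X_0,\qquad E'=X^{j+1}-X_0 .$$

Let $R=R_{3r}$ and $\eta=2R/(1-R)$, so that $\eta<1/2$. Since $\frac{1+R}{1-R}=1+\eta$ and $\frac{1-R}{1+R}\ge1-\eta$, the bounds (1.2) and (2.1) give

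$$(1-\eta)\|Z\|^2\le\mu\|\mathcal A(Z)\|^2\le(1+\eta)\|Z\|^2 \tag{2.2}$$

for all $Z$ of rank at most $3r$. This includes $E+E'=X^j+X^{j+1}-2X_0$ and $E-E'=X^j-X^{j+1}$.

With $G=\mu\mathcal A^*(\mathcal A(E))$ we have $X^{j+1}=H_r(X^j-G)$, so (1.1) with $Y=X_0$ reads $\|E-G\|^2\ge\|E-E'-G\|^2$. Expanding in $G$ gives the first line of

$$
\begin{aligned}
\|E\|^2&\ge\|E-E'\|^2+2\mu\langle\mathcal A(E),\mathcal A(E')\rangle\\
&=\|E-E'\|^2+\tfrac\mu2\|\mathcal A(E+E')\|^2-\tfrac\mu2\|\mathcal A(E-E')\|^2\\
&\ge\tfrac{1-\eta}2\big(\|E+E'\|^2+\|E-E'\|^2\big)\\
&=(1-\eta)\big(\|E\|^2+\|E'\|^2\big).
\end{aligned}\tag{2.3}
$$

The remaining lines are polarization, (2.2), and the parallelogram law. Hence

$$\|E'\|^2\le\frac{\eta}{1-\eta}\,\|E\|^2 . \tag{2.4}$$

The factor is less than one and does not depend on $j$, which proves the theorem. ∎

### 2.2. Proof of Theorem 1.3.

The chain (2.3) uses the upper bound in (2.2) only for $E-E'$, which has rank at most $2r$. At rank $3r$ we therefore need only a lower bound. We obtain it by splitting into blocks, a standard way of comparing RICs of different orders [4, 11].

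Let $R=R_{2r}<1/5$. Grouping the terms of an SVD writes any $Z$ of rank at most $3r$ as $Z_1+Z_2+Z_3$, with the $Z_i$ mutually orthogonal and of rank at most $r$. Expanding the squares, and then applying (1.2) to $Z_i\pm Z_k$, gives

$$
\begin{aligned}
4\|\mathcal A(Z)\|^2&=\sum_{i<k}\Big(3\|\mathcal A(Z_i+Z_k)\|^2-\|\mathcal A(Z_i-Z_k)\|^2\Big)\\
&\ge(2-4R)\sum_{i<k}\big(\|Z_i\|^2+\|Z_k\|^2\big)=4(1-2R)\|Z\|^2 .
\end{aligned}
$$

Now take $\eta=3R/(1+R)$. Because $R<1/5$,

$$\eta<\frac12,\qquad \frac{1-2R}{1+R}=1-\eta,\qquad \frac{1+R}{1-R}\le1+\eta .$$

By (2.1), the lower bound in (2.2) thus holds up to rank $3r$, and the upper bound up to rank $2r$. So (2.3) and (2.4) hold with this $\eta$, and the squared error contracts by the factor $3R/(1-2R)<1$. ∎

## 3. Comparison with other proofs.

The short convergence proofs for hard thresholding known to us either bound an operator norm or show that the residual decreases. We discuss each kind in turn. Nothing in this section is needed for Theorems 1.2 and 1.3.

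### 3.1. Comparison with operator norm proofs.

The simplest earlier proof of Theorem 1.2 that we know is the original one [13, Section 2.2], which has the same pattern as [8]. It shares (1.1) and (2.1) with ours, and then takes four further steps:

1. It constructs a projection $P_Q$ whose range contains the columns of $X_0$, $X^j$ and $X^{j+1}$.
2. It passes to the restricted operator $\mathcal A_Q(Z)=\mathcal A(P_QZ)$ and its adjoint.
3. It applies Cauchy–Schwarz to isolate the operator norm of $I-\mu\mathcal A_Q^*\mathcal A_Q$ on the restricted space.
4. It bounds that norm through the spectrum of a self-adjoint operator.

The outcome is

$$\|E'\|\le2\,\|I-\mu\mathcal A_Q^*\mathcal A_Q\|_{\rm op}\,\|E\|\le\frac{2(R_{3r}+R_r)}{1-R_r}\,\|E\| . \tag{3.1}$$

In (2.3) these four steps are replaced by one use of each side of Definition 1.1. The brief argument of [14] does not offer an alternative, since it assumes a bound on $\|(I-\mu\mathcal A^*\mathcal A)(Z)\|$ in place of (1.2).

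One could also prove (3.1) by polarizing the normalized errors $E/\|E\|$ and $E'/\|E'\|$, in the manner of [5, 6]. However, $X_0$ does not in general cancel from their difference, so both RIC bounds would again be needed at rank $3r$. Leaving the errors unnormalized removes a step and makes Theorem 1.3 possible.

To see that this gain is real, let $m=n=3r$ and $1/7<t<1/5$. Let $\mathcal A$ list suitably scaled entries and the trace, so that

$$\|\mathcal A(Z)\|^2=(1-t)\|Z\|^2+\frac tr(\operatorname{trace}Z)^2 .$$

Over nonzero matrices of rank at most $k\le3r$, the ratio $(\operatorname{trace}Z)^2/\|Z\|^2$ has minimum $0$ and maximum $k$. Hence $R_r=R_{2r}=t$ and $R_{3r}=2t$. The final factor in (3.1) is $6t/(1-t)>1$, yet Theorem 1.3 guarantees recovery.

When $R_{3r}$ is small, (3.1) gives a better rate than (2.4). That rate also follows from our argument by inserting a weight. By (2.1), the bounds (2.2) hold up to rank $3r$ with $\eta=(R_{3r}+R_r)/(1-R_r)$. If $\eta=0$, then $E'=0$ by (2.4). Otherwise, use the first line of (2.3) and apply (2.2) to $E'\pm2\eta E$:

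$$\|E'\|^2\le2\langle E,E'\rangle-2\mu\langle\mathcal A(E),\mathcal A(E')\rangle\le\tfrac12\big(\|E'\|^2+4\eta^2\|E\|^2\big).$$

Thus $\|E'\|\le2\eta\|E\|$, which is exactly the rate in (3.1).

### 3.2. Comparison with residual descent proofs.

The arguments of Garg and Khandekar [9], Jain, Meka and Dhillon [10], and Blumensath [1] also avoid operator norms, and they use only RICs of order $2r$. They rely on the inequality

$$\mu\|\mathcal A(X^j-X^{j+1})\|^2\le\|X^j-X^{j+1}\|^2, \tag{3.2}$$

which they secure by a stepsize restriction such as $\mu\le1/(1+R_{2r})$. By (2.1), the NIHT stepsize is always at least this large. Moreover, Algorithm 1 has no stepsize reduction of the kind used in [3]. These arguments therefore do not yield Theorem 1.2. The chain (2.3) allows (3.2) to fail by a fixed factor below $3/2$, which is the room that the normalized stepsize needs.

## 4. Conclusions.

Once the stepsize is bounded, Tanner and Wei's theorem follows from three inequalities: Eckart–Young, a lower RIC bound for the sum of consecutive errors, and an upper RIC bound for their difference. Keeping the two RIC bounds separate also weakens the hypothesis from $R_{3r}<1/5$ to $R_{2r}<1/5$.

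We do not claim that $1/5$ is optimal for NIHT. The chain (2.3) treats $H_r$ only as a nearest point map. For sparse vectors, finer properties of thresholding are known to give better constants at the cost of a longer analysis [15].

## REFERENCES

[1] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Transactions on Information Theory*, 57(7):4660–4671, 2011.

[2] T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27(3):265–274, 2009.

[3] T. Blumensath and M. E. Davies. Normalized iterative hard thresholding: guaranteed stability and performance. *IEEE Journal of Selected Topics in Signal Processing*, 4(2):298–309, 2010.

[4] T. T. Cai and A. Zhang. Sharp RIP bound for sparse signal and low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 35(1):74–93, 2013.

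[5] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346:589–592, 2008.

[6] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57(4):2342–2359, 2011.

[7] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

[8] S. Foucart. Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In *Approximation Theory XIII: San Antonio 2010*, pages 65–77. Springer, 2012.

[9] R. Garg and R. Khandekar. Gradient descent with sparsification: an iterative algorithm for sparse recovery with restricted isometry property. In *Proceedings of the 26th International Conference on Machine Learning*, pages 337–344, 2009.

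[10] P. Jain, R. Meka, and I. Dhillon. Guaranteed rank minimization via singular value projection. In *Advances in Neural Information Processing Systems 23*, pages 937–945, 2010.

[11] D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3):301–321, 2009.

[12] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

[13] J. Tanner and K. Wei. Normalized iterative hard thresholding for matrix completion. *SIAM Journal on Scientific Computing*, 35(5):S104–S125, 2013.

[14] Y. Traonmilin, J.-F. Aujol, and A. Guennec. Towards optimal algorithms for the recovery of low-dimensional models with linear rates. arXiv:2410.06607, 2024.

[15] Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451, 2020.
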